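# Strong duality under scalar near convexity: three constraints but not four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Kassay and Wanka proved duality theorems for problems whose constraint function $g$ is nearly convex with respect to a closed convex cone $C\subseteq\mathbb R^k$. This means that all functions $q^Tg$, $q\in C^*$, are nearly convex with the same constant. We determine for which $k$ the constant may depend on $q$, keeping their constraint qualifications. For $k\le3$ the Fenchel and Fenchel-Lagrange duals still have the same value. If the objective is the restriction of a finite convex function, this is also the value of the primal problem and of the Lagrange dual. For every $k\ge4$ both conclusions can fail, with a linear objective in one variable. If one assumes instead that every Lagrangian is nearly convex, strong Lagrange duality holds for $k\le2$ and can fail for every $k\ge3$.

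**Key Words.** Nearly convex function, scalarization, strong duality, duality gap.

## 1. Introduction

In Ref. 1 Boţ, Kassay and Wanka studied the minimization of a function $f$ on a set $X$ under a cone constraint $g(x)\le_C0$, together with its Lagrange, Fenchel and Fenchel-Lagrange duals. Their data are nearly convex in the sense of Green and Gustin (Ref. 2) and Aleman (Ref. 3): the convexity inequality is required for a single constant in $(0,1)$. Their Theorem 3.1 shows that, under two constraint qualifications, near convexity of $g$ alone makes the Fenchel and Fenchel-Lagrange values equal. If $f$ is nearly convex too and two relative interiors are nonempty, all four values agree.

A function $g$ is convex with respect to $C$ exactly when every scalarization $q^Tg$, $q\in C^*$, is convex. For near convexity there are two possible definitions. Ref. 1 asks for one constant serving all $q$. One may also let each $q$ have its own constant, and we call this *scalar near convexity*. Remark 3.2 of Ref. 1 points out that $f$ and $g$ need not share a constant. It is therefore natural to ask whether the scalarizations of $g$ must.

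The results known to us do not cover this question. Frenk and Kassay (Ref. 4) obtain Lagrange duality from convexity properties of the image of $(f,g)$, and these properties are what is in doubt here. The multiplier rule of Páles (Ref. 5) uses the same operation and weights for all functions. The duality theorems of Refs. 6 and 7 rely on nonempty relative interiors. So does recent work such as Ref. 8, where "nearly convex" has a different meaning.

We show that the answer depends on the dimension $k$ of the constraint space. Theorem 3.1 of Ref. 1 remains true under scalar near convexity for $k\le3$ and becomes false for $k\ge4$. In the counterexample every linear combination of the four constraints satisfies its convexity inequality with equality.

Section 2 contains the definitions and some facts about nearly convex functions. Section 3 proves the duality theorems, and Section 4 shows that their bounds on $k$ are sharp.

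## 2. The optimization problem and scalar near convexity

**2.1. Problem formulation.** Let $X\subseteq\mathbb R^n$ be nonempty and let $C\subseteq\mathbb R^k$ be a closed convex cone with dual cone $C^*$. Let $f$ be real-valued on $X$ and $+\infty$ elsewhere, with conjugate $f^*$. Given $g:X\to\mathbb R^k$, put $G=\{x\in X:g(x)\in-C\}$. The four optimal values are

$$v(P)=\inf_{x\in G}f(x),\qquad v(D_L)=\sup_{q\in C^*}\inf_{x\in X}[f(x)+q^Tg(x)],$$

$$v(D_F)=\sup_{p\in\mathbb R^n}\Big\{-f^*(p)+\inf_{x\in G}p^Tx\Big\},$$

$$v(D_{FL})=\sup_{p\in\mathbb R^n,\ q\in C^*}\Big\{-f^*(p)+\inf_{x\in X}[p^Tx+q^Tg(x)]\Big\}.$$

Both $v(D_L)$ and $v(D_F)$ lie between $v(D_{FL})$ and $v(P)$ (Ref. 1, Section 2). The constraint qualifications of Ref. 1 are

$$g(X)\subseteq y_0+\operatorname{aff}(C)\quad\text{for some }y_0\in\operatorname{aff}(g(X)),\tag{1}$$

$$0\in g(X)+\operatorname{ri}(C).\tag{2}$$

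Together they imply $g(X)\subseteq\operatorname{lin}(C)$. When they hold we may replace $\mathbb R^k$ by $\operatorname{lin}(C)$, and so assume that $g(\bar x)\in-\operatorname{int}(C)$ for some $\bar x\in X$.

**2.2. Nearly convex functions.** Let $0<\alpha<1$. A set $S$ is *$\alpha$-convex* if $\alpha x+(1-\alpha)y\in S$ for all $x,y\in S$. A function $h:S\to\mathbb R$ is *$\alpha$-convex* if $S$ is $\alpha$-convex and

$$h(\alpha x+(1-\alpha)y)\le\alpha h(x)+(1-\alpha)h(y),\qquad x,y\in S.\tag{3}$$

It is *$\alpha$-affine* if equality always holds. It is *nearly convex*, or *nearly affine*, if it has the corresponding property for some $\alpha$.

**Definition 2.1.** The function $g$ is *scalarly nearly convex* with respect to $C$ if $q^Tg$ is nearly convex on $X$ for each $q\in C^*$.

We often iterate (3) as follows. Give each word in $\{0,1\}^N$ with $i$ ones the weight $\alpha^i(1-\alpha)^{N-i}$, and attach a point of $S$ to each word. The weighted mean of these points lies in $S$, and $h$ satisfies Jensen's inequality for this mean.

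Let $P_\alpha$ be the set of finite sums of numbers $r\alpha^i(1-\alpha)^j$, where $r\ge0$ is rational and $i,j\in\mathbb Z$. The first lemma is a version of an argument of Daróczy and Páles (Ref. 9).

**Lemma 2.1.** Let $h$ be $\alpha$-convex on $S$, let $x_0,\dots,x_r\in S$ and let $c_1,\dots,c_r\in P_\alpha$. If $\sum_lc_l(x_l-x_0)=0$, then $\sum_lc_l(h(x_l)-h(x_0))\ge0$.

**Proof.** Multiplying by a common positive factor and using $1=\alpha+(1-\alpha)$, we may write $c_l=\sum_in_{li}\alpha^i(1-\alpha)^{N-i}$ with integers $n_{li}\ge0$. Multiply once more by $(\alpha(1-\alpha))^s$. For large $s$ we have $\sum_ln_{li}\le\binom{2s}{s}\le\binom{N+2s}{i+s}$ for all $i$. Thus we can attach each $x_l$ to $n_{li}$ words of length $N+2s$ with $i+s$ ones, and $x_0$ to the remaining words. The mean is $x_0$, and Jensen's inequality gives the assertion. □

**Remark 2.1.** If $X$ is $\frac12$-convex, the lemma shows that every nearly convex function on $X$ is $\frac12$-convex. For convex $X$ this is Kuhn's theorem (Ref. 10). On such sets Definition 2.1 agrees with the definition in Ref. 1. In general it is strictly weaker, as Remark 4.1 shows.

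Write $b_{Ni}(\alpha)=\binom Ni\alpha^i(1-\alpha)^{N-i}$.

**Lemma 2.2.** Let $V\subseteq\mathbb R$ be a $\mathbb Q$-vector space with $\alpha V\subseteq V$. Let $a:V\to\mathbb R$ be $\mathbb Q$-linear and let $d\in V$. If $|a(b_{Ni}(\alpha)d)|\le Mb_{Ni}(\alpha)$ for some $M$ and all $N,i$, then $a(\alpha d)=\alpha a(d)$.

**Proof.** Since $\sum_ib_{Ni}=1$ and $\sum_i\frac iNb_{Ni}=\alpha$,

$$|a(\alpha d)-\alpha a(d)|=\Big|\sum_i\Big(\frac iN-\alpha\Big)a(b_{Ni}d)\Big|\le M\sum_i\Big|\frac iN-\alpha\Big|b_{Ni}\le\frac M{2\sqrt N}.$$

Let $N\to\infty$. □

The next lemma is a support theorem of the type proved by Rodé (Ref. 11).

**Lemma 2.3.** Let $h$ be $\alpha$-convex on a set $\Sigma=-\Sigma\subseteq\mathbb R$. Put $V=\operatorname{span}_{\mathbb Q}\Sigma$, $\beta=2\alpha-1$ and $\omega=2\alpha(1-\alpha)$, and let $\sigma\in\beta\Sigma$. Then $\sigma+\omega\Sigma\subseteq\Sigma$, and there is a $\mathbb Q$-linear $a:V\to\mathbb R$ such that

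$$a(\alpha d)=\alpha a(d)\quad(d\in V),\qquad h(\tau)\ge h(\sigma)+a(\tau-\sigma)\quad(\tau\in\Sigma).$$

**Proof.** We have $\beta\Sigma\subseteq\Sigma$, so $\alpha V\subseteq V$. If $\sigma=\beta\rho$, then $\sigma+\omega\tau=\alpha^2\rho+2\alpha(1-\alpha)\tau+(1-\alpha)^2(-\rho)\in\Sigma$. For $d\in V$ define

$$s(d)=\inf\Big\{\sum_lc_l(h(\tau_l)-h(\sigma)):\ d=\sum_lc_l(\tau_l-\sigma),\ c_l\in P_\alpha,\ \tau_l\in\Sigma\Big\}.$$

Representations exist because $1/\omega\in P_\alpha$. Lemma 2.1 gives $s(d)+s(-d)\ge0$, so $s$ is finite and $\mathbb Q$-sublinear. By the Hahn-Banach theorem over $\mathbb Q$ there is a $\mathbb Q$-linear $a\le s$, and it satisfies the support inequality. Since $s(\pm b_{Ni}d)\le b_{Ni}s(\pm d)$, Lemma 2.2 applies to every $d$. □

## 3. Strong duality for at most three constraints

The duality theorems follow from the existence of approximate midpoints. To find them we split off an additive map, as in Ng's decomposition of Wright-convex functions (Ref. 12). We then make this map either small or very negative.

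**3.1. The additive part.** In this subsection $K\subseteq\mathbb R^3$ is a pointed closed convex cone with nonempty interior. We assume that $F:X\to\mathbb R^3$ and that $u^TF$ is $\alpha_u$-convex for each $u\in\operatorname{int}(K^*)$. Put $\beta_u=2\alpha_u-1$.

Fix $x,y\in X$ and write

$$z(\tau)=\tfrac12(x+y)+\tfrac\tau2(y-x).$$

Let $\Sigma\subseteq[-1,1]$ be the smallest set that contains $\pm1$ and is $\alpha_u$-convex for all $u$. Then $z(\Sigma)\subseteq X$, $\Sigma=-\Sigma$ and $\beta_u\Sigma\subseteq\Sigma$. Put $V=\operatorname{span}_{\mathbb Q}\Sigma$. We abbreviate $F(z(\tau))$ to $F(\tau)$, and set $h_u=u^TF$ and $\bar F=\frac12(F(1)+F(-1))$.

**Lemma 3.1.** Suppose that $0\notin\Sigma$. There is a basis $u_1,u_2,u_3\in\operatorname{int}(K^*)$ with the following property. For every $\varepsilon>0$ there are $\sigma\in\Sigma$, $c\in\mathbb R^3$ and a $\mathbb Q$-linear $A:V\to\mathbb R^3$ such that, with $\Phi=F-c-A$:

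(i) $u^T\Phi\ge0$ and $u^TA(\alpha_ud)=\alpha_uu^TA(d)$ for all $u\in\operatorname{conv}\{u_1,u_2,u_3\}$ and $d\in V$;

(ii) $|\sigma|$, $\|\Phi(\pm\sigma)\|$ and $\operatorname{dist}(\bar F-c,K)$ are less than $\varepsilon$.

**Proof.** Fix $u_0\in\operatorname{int}(K^*)$. Call a basis in $\operatorname{int}(K^*)$ with sum $u_0$ a *frame*.

*Step 1.* Take a frame $u_1,u_2,u_3$ and a point $\sigma\in\bigcap_i\beta_{u_i}\Sigma$. Let $a_i$ be given by Lemma 2.3 for $h_{u_i}$ at $\sigma$. Define $A$ by $u_i^TA=a_i$ and put $c=F(\sigma)-A(\sigma)$. Then $\Phi(\sigma)=0$, and $u^T\Phi\ge0$ for every nonzero $u$ in the cone generated by the frame. We claim that, for such $u$, the function

$$\psi(d)=u^TA(\alpha_ud)-\alpha_uu^TA(d)$$

vanishes on $V$.

Write $\alpha_i=\alpha_{u_i}$ and $\omega_i=2\alpha_i(1-\alpha_i)$. If $d\in\omega_i\Sigma$, then $\sigma\pm d\in\Sigma$. For $b=b_{Nj}(\alpha_u)$ it follows that

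$$\pm u^TA(bd)\le h_u(\sigma\pm bd)-h_u(\sigma)\le b\,(h_u(\sigma\pm d)-h_u(\sigma)).$$

By Lemma 2.2, $\psi$ vanishes on $\omega_iV$.

Now fix any $d\in V$. Define a real linear functional $\Psi$ on $\mathbb R[t_1,t_2,t_3]$ by $\Psi(t_1^it_2^jt_3^l)=\psi(\alpha_1^i\alpha_2^j\alpha_3^ld)$. It vanishes on all multiples of each $t_i(1-t_i)$. It also vanishes on all multiples of $\prod_i(t_i-\alpha_i)$, because $\psi$ is a linear combination of the maps $a_i$ and $a_i(\alpha_u\,\cdot)$, which commute with multiplication by $\alpha_i$. These four polynomials have no common complex zero, so they generate the unit ideal. Hence $\psi(d)=\Psi(1)=0$.

*Step 2.* Every vector in $\operatorname{int}(K^*)$ not parallel to $u_0$ has a positive multiple in some frame. Choose a sequence of frames whose members have directions dense in $K^*$.

Fix $r$, and let $\gamma$ be the product of the $\beta_v$ over all members $v$ of the first $r$ frames. Put $h=h_{u_0}$ and $\beta=\beta_{u_0}$, so that $0<|\beta|<1$. Let $T=\{\pm\beta^j:j\ge1\}$. Call $\lambda$ a *slope* at $s\in T$ if

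$$h(s'\gamma)\ge h(s\gamma)+\lambda(s'-s),\qquad s'\in T.$$

Slopes exist at every point by Lemma 2.3. If $s<s'$, every slope at $s$ is at most every slope at $s'$. Thus all slopes at points with $|s|<|\beta|$ have modulus at most some $L$.

For $N\ge2$ put $s=\beta^N$ and $\sigma=s\gamma$, and apply Step 1 to any of the first $r$ frames. Then $\lambda=u_0^TA(\gamma)$ is a slope at $s$. With a slope $\lambda'$ at $-s$ we obtain

$$u_0^T\Phi(-\sigma)=h(-s\gamma)-h(s\gamma)+2s\lambda\le2s(\lambda-\lambda')\le4L|\beta|^N.$$

Choose $N$ so that this bound and $|\sigma|$ are less than $1/r$. Call the resulting point $\sigma_r$.

*Step 3.* For each of the first $r$ frames,

$$y_r:=2\bar F-F(\sigma_r)-F(-\sigma_r)=\Phi(1)+\Phi(-1)-\Phi(-\sigma_r).$$

Hence $v^Ty_r\ge-1/r$ for all members $v$ of these frames. One fixed support of $h$ shows that $h(\tau)+h(-\tau)$ is bounded below on $\Sigma$, so $u_0^Ty_r$ is bounded above. Therefore $(y_r)$ is bounded and all its cluster points lie in $K$.

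Finally use the first frame. For it, $\Phi(-\sigma_r)\to0$ and $\bar F-c=\frac12(y_r+\Phi(-\sigma_r))$. Thus (ii) holds for large $r$. □

**3.2. Approximate midpoints.** The first lemma is a statement about three-dimensional space. Its proof includes a bounded case of the local stability of Cauchy's equation (cf. Ref. 13).

**Lemma 3.2.** Let $E\subseteq\mathbb R^2\times\mathbb R$. Suppose that, for some $M$, every sum $(\xi,h)$ of at most six elements of $E\cup(-E)$ satisfies

$$|h|\le M(\|\xi\|+1).\tag{4}$$

Then there are Borel sets $\mathcal G_1,\mathcal G_2,\dots$ of lines through the origin, together containing almost all such lines, such that for each $r$ the part of $E$ on the lines of $\mathcal G_r$ is bounded.

**Proof.** Assume $E\ne\emptyset$. Call a dyadic square in $\mathbb R^2$ *occupied* if it meets the projection of $E$. For $j\ge0$ let $\rho_j$ be the largest proportion of occupied unit squares in a dyadic square of side $2^j$. The sequence $(\rho_j)$ is positive and nonincreasing. Put

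$$E_j=\{(\xi,h)\in E:2^{j-4}<\|\xi\|_\infty\le2^{j-3}\},$$

and let $\mu_j$ be the outer spherical measure of the set of directions of $E_j$.

The projection of $E_j$ meets $O(4^j\rho_j)$ unit squares. By (4), the part of $E$ over each unit square has bounded diameter. Hence

$$\mu_j=O(\rho_j).\tag{5}$$

Suppose now that $i\le j$ and $\rho_j>\frac34\rho_i$. In a square realizing $\rho_j$, more than three quarters of the dyadic subsquares of side $2^i$ are occupied. Put $R=2^{j-3}$. Since $2\cdot\frac34>(\frac98)^2$, this family of subsquares shares a member with its translate by any vector of $2^i\mathbb Z^2\cap[-R,R]^2$. So for each $\xi\in[-R,R]^2$ we can choose a point of $E-E$ whose projection is within $O(2^i)$ of $\xi$. Let $\varphi(\xi)$ be its last coordinate.

By (4), $\varphi$ is bounded, and there is $\delta=O(2^i)$ such that

$$|\varphi(\xi+\xi')-\varphi(\xi)-\varphi(\xi')|\le\delta,\qquad|h-\varphi(\xi)|\le\delta\quad\text{for }(\xi,h)\in E,$$

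whenever the arguments lie in $[-R,R]^2$.

Subtract from $\varphi$ the linear function agreeing with it at $(R,0)$ and $(0,R)$. Call the difference $\varphi_0$, and let $m=\sup_{0\le s\le R}|\varphi_0(s,0)|$. For $s\le R/2$ we have $2|\varphi_0(s,0)|\le m+\delta$. For $s>R/2$ we have $|\varphi_0(s,0)|\le|\varphi_0(R-s,0)|+\delta$. Thus $m\le3\delta$. The same holds on the second axis, and approximate additivity gives $\varphi_0=O(\delta)$ on the whole square. So $E_j$ lies within $O(2^i)$ of a plane through the origin, and

$$\mu_j=O(2^{i-j}).\tag{6}$$

For $l\ge0$ consider the indices $j$ with $(\frac34)^{l+1}<\rho_j\le(\frac34)^l$, and let $i_l$ be the least of them, if there are any. For these indices (5) and (6) give

$$\mu_j=O\big((3/4)^{l/2}\,2^{(i_l-j)/2}\big).$$

Therefore $\sum_j\mu_j<\infty$. Enclose the directions of $E_j$ in a Borel set of measure $\mu_j$, and let $\mathcal G_r$ consist of the lines avoiding these sets for all $j\ge r$. The Borel-Cantelli lemma and (4) finish the proof. □

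**Lemma 3.3.** Let $W\subseteq\mathbb R^2$ have positive outer measure and let $o\in\mathbb R^2$. Let $\mathcal G_1,\mathcal G_2,\dots$ be Borel sets of affine lines in $\mathbb R^2$ that together contain almost all lines. Then there is $r$ such that, for every $N$, some $N$-element set $I\subseteq W$ has the following properties:

(i) $\operatorname{diam}I\le1/N$;

(ii) $o\notin I$, and no three points of $I\cup\{o\}$ are collinear;

(iii) every line through two points of $I$ belongs to $\mathcal G_r$.

**Proof.** Let $H$ be a Borel measurable hull of $W$. By repeated use of Fubini's theorem, every Borel subset of $H^N$ of positive measure meets $W^N$. Condition (ii) excludes only a null set. It therefore suffices to find a set of positive measure of tuples in $H^N$ satisfying (i) and (iii).

Almost every point of $H$ is a density point of its vertical section. The lines containing a set of positive length of such points form a set of positive measure. Moreover, almost every line is a density point of some $\mathcal G_r$, in slope-intercept coordinates. Choose a line $s\mapsto(s,\lambda s+\mu)$ with both properties. This fixes $r$. Let $S$ be the set of abscissas of the vertical density points on this line.

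For distinct $s_1,\dots,s_N\in S$ consider the points $(s_i,\lambda s_i+\mu+\delta\eta_i)$, where $\eta\in[-1,1]^N$. The line through the $i$th and $j$th points has coordinates $(\lambda,\mu)+\delta L_{ij}(\eta_i,\eta_j)$, with $L_{ij}$ linear and invertible. As $\delta\to0$, the proportion of $\eta$ for which all points lie in $H$ and (iii) holds therefore tends to one.

Restrict the $s_i$ to a sufficiently short interval meeting $S$ in positive measure, and integrate over them. For small $\delta$ this gives the required set. □

We can now prove the main geometric result.

**Theorem 3.1.** Let $m\le3$, and let $K\subseteq\mathbb R^m$ be a closed convex cone with nonempty interior. Let $F:X\to\mathbb R^m$ be such that $u^TF$ is nearly convex for each $u\in\operatorname{ri}(K^*)$. Then for all $x,y\in X$ and $\varepsilon>0$ there is $z\in X$ with

$$\Big\|z-\frac{x+y}2\Big\|<\varepsilon,\qquad\operatorname{dist}\Big(\frac{F(x)+F(y)}2-F(z),\,K\Big)<\varepsilon.$$

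**Proof.** Factoring out $K\cap(-K)$, we may assume that $K$ is pointed. Adding zero components to $F$ and half-lines to $K$, we may assume $m=3$. We use the notation of Section 3.1. If $0\in\Sigma$, Lemma 2.1 gives $\bar F-F(0)\in K$ and we are done. Otherwise apply Lemma 3.1.

Fix a closed disc $U$ in the relative interior of $\operatorname{conv}\{u_1,u_2,u_3\}$. The values of $\Phi$ lie in $K'=\{w:u_i^Tw\ge0,\ i=1,2,3\}$. There is $\kappa$ such that, for $w\in K'$ and $u,u'\in U$,

$$\|w\|\le\kappa u^Tw,\qquad u^Tw\le(1+\kappa\|u-u'\|)\,u'^Tw.$$

For $u\in U$ the function $u^T\Phi$ is $\alpha_u$-convex. Hence $u^T(\Phi(\tau)+\Phi(-\tau))$ does not increase when $\tau$ is replaced by $\beta_u\tau$. For finite $I\subseteq U$ put $\beta_I=\prod_{u\in I}\beta_u$. Multiplying by one factor at a time gives

$$\|\Phi(\pm\sigma\beta_I)\|\le\kappa'\varepsilon\,(1+\kappa\operatorname{diam}I)^{|I|},\tag{7}$$

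where $\kappa$ and $\kappa'$ depend only on $U$ and the basis.

For $d\in V$ and finite $S\subseteq U$ define

$$w_S(d)=\sum_{J\subseteq S}(-1)^{|S\setminus J|}\beta_{S\setminus J}\,A(d\beta_J).$$

Inclusion-exclusion gives

$$A(d\beta_I)=\sum_{S\subseteq I}\beta_{I\setminus S}\,w_S(d).\tag{8}$$

Pairing $J$ with $J\cup\{u\}$ and using Lemma 3.1(i), we see that $w_S(d)$ is orthogonal to every $u\in S$. In particular, it vanishes if $S$ contains three noncollinear points.

Fix $o\in U$ and put $\lambda=\alpha_o(1-\alpha_o)^5$. If $o,a,b\in U$ are not collinear, then

$$w_{\{a,b\}}(\lambda\sigma)=\lambda w_{\{a,b\}}(\sigma),\tag{9}$$

because the difference is orthogonal to $o$, $a$ and $b$. For some integer $M\ge2$, the set

$$W=\{u\in U:\ |\beta_u|\le1-1/M,\ \|A(\sigma\beta_u)\|\le M,\ \|A(\lambda\sigma\beta_u)\|\le M\}$$

has positive outer planar measure. Let $E$ consist of the vectors $w_{\{a,b\}}(\sigma)$ with $a,b\in W$ and $o,a,b$ not collinear. Let $\Gamma$ be the set of sums of at most six elements of $E\cup(-E)$. Fix a unit vector $e\in\operatorname{int}(K)$.

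*Case 1: $\Gamma$ meets $-Re-K$ for every $R>0$.* By (8) and (9), uniformly over the pairs defining $E$,

$$A(\lambda\sigma\beta_a\beta_b)=\lambda w_{\{a,b\}}(\sigma)+O(1).$$

Let each of $\tau_1,\dots,\tau_6$ be $\sigma$ or one of the points $\pm\sigma\beta_a\beta_b$. For the constant $\alpha_o$, six words of length six have weight $\lambda$. Hence

$$\tau=(1-6\lambda)\sigma+\lambda(\tau_1+\dots+\tau_6)\in\Sigma,\qquad|\tau|\le|\sigma|.$$

By (7) and the $\alpha_o$-convexity of $o^T\Phi$, the vectors $\Phi(\tau)$ are uniformly bounded. Thus for each $w\in\Gamma$ there is such a $\tau$ with $F(\tau)=\lambda w+O(1)$. Taking $w\in-Re-K$ with $R$ large, we obtain $\bar F-F(\tau)\in K$.

*Case 2: $\Gamma$ misses $-Re-K$ for some $R$.* Since $\Gamma=-\Gamma$, condition (4) holds in orthonormal coordinates whose last axis is $\mathbb Re$. Identify each affine line in the plane of $U$ with the line through the origin orthogonal to all its points. This correspondence is smooth and preserves null sets, and $w_{\{a,b\}}(\sigma)$ lies on the line corresponding to the line $ab$.

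Lemmas 3.2 and 3.3 now give $N$-element sets $I\subseteq W$ of diameter at most $1/N$, with no three points collinear. On these sets the vectors $w_{\{a,b\}}(\sigma)$ are bounded independently of $N$. Only sets $S$ with $|S|\le2$ contribute to (8), so

$$\|A(\sigma\beta_I)\|=O\big(N^2(1-1/M)^{N-2}\big)\longrightarrow0.$$

By (7), for large $N$ the vector $F(\sigma\beta_I)$ is within $(\kappa'\exp(\kappa)+1)\varepsilon$ of $c$. Lemma 3.1(ii) completes the proof, since $\varepsilon$ is arbitrary. □

**3.3. Equality of the optimal values.** The following separation argument is standard (cf. Ref. 4).

**Lemma 3.4.** Suppose that (1) and (2) hold and that $Z=\operatorname{cl}\big((f,g)(X)+[0,\infty)\times C\big)$ is convex. Then $v(P)=v(D_L)$, and $(D_L)$ has a solution if this value is finite.

**Proof.** We may assume that $v=v(P)$ is finite. Take $e\in\operatorname{int}(C)$. If $(v,0)\in\operatorname{int}(Z)$, then $(v-\delta,-\delta e)\in Z$ for some $\delta>0$. This yields $x\in G$ with $f(x)<v$, which is impossible. So there is $(\lambda,q)\ne0$ with $\lambda(r-v)+q^Ty\ge0$ for all $(r,y)\in Z$. Necessarily $\lambda\ge0$ and $q\in C^*$. Evaluation at $\bar x$ excludes $\lambda=0$, and $q/\lambda$ is the required multiplier. □

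**Theorem 3.2.** Let $k\le3$. Suppose that $g$ is scalarly nearly convex with respect to $C$ and that (1) and (2) hold. Then $v(D_F)=v(D_{FL})$.

If, in addition, $f$ agrees on $X$ with a convex function $\varphi:\mathbb R^n\to\mathbb R$, then

$$v(P)=v(D_L)=v(D_F)=v(D_{FL}),$$

and all three duals have solutions when this value is finite.

**Proof.** By Theorem 3.1 the closed set

$$Y=\operatorname{cl}\{(x,y):x\in X,\ y\in g(x)+C\}$$

is midpoint convex, hence convex. For the same reason the set $Z$ of Lemma 3.4 is convex when the objective is $p^Tx$. Therefore, for every $p$,

$$\sup_{q\in C^*}\inf_{x\in X}[p^Tx+q^Tg(x)]=\inf_{x\in G}p^Tx,\tag{10}$$

with attainment when the value is finite. This proves the first assertion.

If $(z,0)\in Y$, then $((1-t)z+t\bar x,\,tg(\bar x))\in Y$ for $0<t<1$. As $tg(\bar x)\in-\operatorname{int}(C)$, the first component lies in $\operatorname{cl}(G)$. It follows that $\operatorname{cl}(G)=\{z:(z,0)\in Y\}$, which is convex.

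We may assume that $v(P)$ is finite. Apply Fenchel's duality theorem to the finite convex function $\varphi$ and the set $\operatorname{cl}(G)$. It gives $p_0$ with

$$v(P)=-\varphi^*(p_0)+\inf_{x\in G}p_0^Tx\le-f^*(p_0)+\inf_{x\in G}p_0^Tx.$$

Choose $q_0$ attaining (10) for $p_0$. By weak duality, $p_0$, $(p_0,q_0)$ and $q_0$ solve $(D_F)$, $(D_{FL})$ and $(D_L)$, each with value $v(P)$. □

**Theorem 3.3.** Let $k\le2$. Suppose that $f+q^Tg$ is nearly convex on $X$ for each $q\in C^*$ and that (1) and (2) hold. Then $v(P)=v(D_L)$, and $(D_L)$ has a solution if this value is finite.

**Proof.** Theorem 3.1 with $F=(f,g)$ and $K=[0,\infty)\times C$ shows that $Z$ is convex. Apply Lemma 3.4. □

## 4. Duality gaps in higher dimensions

We construct a map into $\mathbb R^3$ all of whose scalarizations are nearly affine. It vanishes at two points and stays away from zero everywhere else.

**4.1. Two auxiliary results.** The first is an analogue of the fact that a Boolean function of bounded degree depends on boundedly many variables (Ref. 14).

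**Lemma 4.1.** Fix $d$. Up to renaming variables, there are only finitely many integer polynomials of degree at most $d$, in any number of variables, that have modulus at most one on the unit cube.

**Proof.** Expand such a polynomial as $\sum_\nu c_\nu L_\nu$ in products of shifted Legendre polynomials. The $c_\nu$ lie in $D^{-1}\mathbb Z$ for an integer $D$ depending only on $d$. The $L_\nu$ are orthogonal on the cube, with $\int L_\nu^2=\prod_i(2\nu_i+1)^{-1}\ge3^{-d}$. Hence $\sum c_\nu^2\le3^d$. This bounds the number and the size of the nonzero coefficients, and each $L_\nu$ involves at most $d$ variables. □

The second lemma provides lattice points near every line, all of whose short relations are balanced. The use of a torus of high dimension is in the spirit of Kříž's construction (Ref. 15).

**Lemma 4.2.** Let $r,B$ be positive integers and let $M,\eta>0$. There are finite sets $E_1,\dots,E_r\subseteq M\mathbb Z^3$ such that:

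(i) every line through the origin has distance less than $\eta$ from each $E_\theta$;

(ii) if $x_l\in E_{\theta_l}$, $n_l\in\mathbb Z$, $\sum|n_l|\le B$ and $\sum n_lx_l=0$, then $\sum_{l:\theta_l=\theta}n_l=0$ for every $\theta$.

**Proof.** By scaling, assume $M=1$. Put $b=B+1$ and $D=rb^3$, and divide $\{1,\dots,D\}$ into $r$ blocks of size $b^3$. Let $T$ be a real $D\times3$ matrix with algebraically independent entries. For the moment, let $E_\theta$ consist of all $x\in\mathbb Z^3$ such that

$$Tx\in b^{-1}\mathbf 1_S+\mathbb Z^D+(-b^{-2},b^{-2})^D$$

for some $b$-element subset $S$ of block $\theta$.

Take a relation as in (ii), with corresponding sets $S_l$. Each entry of $\sum n_l\mathbf 1_{S_l}$ is an integer at distance less than one from $b\mathbb Z$, and has modulus less than $b$. Hence it is zero. Summing over block $\theta$ proves (ii).

Let $\ell$ be a line through the origin. Consider the group

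$$\Lambda=\{m\in\mathbb Z^D:T^Tm\in\mathbb Z^3+\ell^\perp\}.$$

If $m_1,m_2,m_3\in\mathbb Z^D$ are independent and $z_i\in\mathbb Z^3$, then $\det(T^Tm_i-z_i)_{i=1}^3$ is a nonzero integer polynomial in the entries of $T$. So these three columns cannot all lie in $\ell^\perp$. Thus $\Lambda$ has rank at most two and is generated by two vectors $m,m'$. In block $\theta$ choose a set $S$ of $b$ indices on which both $m$ and $m'$ are constant modulo $b$. Then $b^{-1}\mathbf 1_S$ has integer inner product with every element of $\Lambda$.

Kronecker's theorem states that a point of a Euclidean space lies in the closure of a subgroup if every linear form that is integral on the subgroup is integral at that point. Let $\pi$ be the orthogonal projection onto $\ell^\perp$. The theorem shows that $(0,b^{-1}\mathbf 1_S)$ lies in the closure of

$$\{(\pi x,Tx+z):x\in\mathbb Z^3,\ z\in\mathbb Z^D\}.$$

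This proves (i). By compactness of the set of lines, finite subsets of the $E_\theta$ suffice. □

**4.2. The construction.** The ground set will consist of values of integer polynomials that map the open unit cube into $(0,1)$. In one variable such polynomials describe the $\alpha$-convex hull of $\{0,1\}$ (Ref. 16). Algebraic independence of the constants is obtained by successive refinement, as in Ref. 17.

**Theorem 4.1.** There are a set $X$ with $\{0,1\}\subseteq X\subseteq[0,1]$ and a map $A:X\to\mathbb R^3$ such that $q^TA$ is nearly affine for every $q\in\mathbb R^3$, and

$$A(0)=A(1)=0,\qquad\|A(x)\|\ge4\quad\text{for }x\in X\setminus\{0,1\}.$$

**Proof.** *Step 1: polynomials and levels.* Let $U$ be the compact metric space of lines through the origin of $\mathbb R^3$. Introduce a variable $t_u$ for each $u\in U$. Let $\Omega$ be the set of integer polynomials $p$ with $0<p<1$ on $(0,1)^U$. This set contains no constants and is stable under substituting variables for variables. The set $\Omega\cup\{0,1\}$ is stable under $(p,p')\mapsto t_up+(1-t_u)p'$.

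Fix successively finer finite partitions $\mathcal C_j$ of $U$ whose meshes tend to zero. Two points are *$j$-separated* if their cells in $\mathcal C_j$ have positive distance. The *level* of a nonconstant monomial $t^\nu$ is the least $j$ such that its exponents are at most $j$ and its variables are pairwise $j$-separated. Constants have level zero. The level of a monomial is the largest level of its divisors in at most two variables.

Let $\Omega_j$ consist of the $p\in\Omega$ all of whose monomials have level at most $j$. Then $\Omega_0=\emptyset$ and $\Omega=\bigcup_j\Omega_j$. Polynomials in $\Omega_j$ have degree at most $j|\mathcal C_j|$. By Lemma 4.1 there is an integer $B_j\ge j$ that bounds their degrees and the coefficients of all their derivatives, and satisfies

$$\sum_\nu|\partial^\nu p(a)|\le B_j,\qquad\sum_\nu|\partial^\nu p(a)-\partial^\nu p(a')|\le B_j\|a-a'\|_\infty\tag{11}$$

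for $p\in\Omega_j$ and $a,a'\in[0,1]^U$.

Let $\mathcal N_j$ be the set of multi-indices of level $j$ involving one or two variables. Write $\mathcal N_{<j}$ and $\mathcal N_{\le j}$ for the corresponding unions. Let $\Pi_\nu$ be the orthogonal projection onto the subspace orthogonal to all lines occurring in $\nu$. This subspace is nonzero. On $\mathcal N_j$, the projection depends uniformly continuously on the variables, because $j$-separated pairs have distance bounded below.

Given a finite partition $\mathcal P$ refining $\mathcal C_j$, two elements of $\mathcal N_{\le j}$ have the same *$\mathcal P$-type* if one results from the other by moving each variable within its cell. There are finitely many types, and the type determines the level.

*Step 2: recursive choices.* We construct vectors $w_\nu$ in the range of $\Pi_\nu$. On each $\mathcal N_j$ they will be bounded, with arbitrarily small oscillation on the types of a suitable finite partition. Put $\varepsilon_j=2^{-j-2}$, $a^0\equiv\frac12$ and $\delta_0=\frac14$. Stage $j\ge1$ consists of four choices.

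(a) Choose a finite partition $\mathcal P_j$ refining $\mathcal C_j$ such that $\|w_\nu-w_{\nu'}\|\le\varepsilon_j/B_j$ whenever $\nu,\nu'\in\mathcal N_{<j}$ have the same $\mathcal P_j$-type. Choose a representative of each cell. Let $\mathcal L_j$ be the finite set of nonzero integer polynomials in the representative variables whose degrees and coefficients are bounded by $B_j$.

(b) Choose $a^j:U\to\mathbb Q$, constant on the cells of $\mathcal P_j$, such that $\|a^j-a^{j-1}\|_\infty\le\delta_{j-1}/2$ and no member of $\mathcal L_j$ vanishes at $a^j$. Let $D_j$ be a common denominator of all values at $a^j$ of integer polynomials of degree at most $B_j$.

(c) Let $W_j$ bound $\|w_\nu\|$ on $\mathcal N_{<j}$, with $W_1=0$. Apply Lemma 4.2 with one set $E_\theta$ for each $\mathcal P_j$-type $\theta$ in $\mathcal N_j$, and with

$$B=D_jB_j,\qquad M=D_j(B_jW_j+6),\qquad\eta=\varepsilon_j/(2B_j).$$

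For $\nu$ of type $\theta$ choose $x_\nu\in E_\theta$ with $\|x_\nu-\Pi_\nu x_\nu\|<2\eta$. By Lemma 4.2(i) and uniform continuity, the choice can be made constant on the types of some finer finite partition. Put $w_\nu=\Pi_\nu x_\nu$. These vectors have the required boundedness and oscillation properties.

(d) Choose $0<\delta_j\le\delta_{j-1}/2$ so small that no member of $\mathcal L_j$ vanishes within distance $\delta_j$ of $a^j$, and that $B_j\delta_j\|w_\nu\|\le\varepsilon_j$ on $\mathcal N_{\le j}$.

*Step 3: definition of $X$ and $A$.* The $a^j$ converge uniformly to a family $\alpha=(\alpha_u)\in[\frac14,\frac34]^U$, with $\|\alpha-a^j\|_\infty\le\delta_j$. Its members are algebraically independent. Indeed, the variables of a given nonzero integer polynomial lie in distinct cells of $\mathcal P_j$ for large $j$. After renaming, the polynomial then belongs to $\mathcal L_j$, and (d) applies.

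We may therefore define

$$X=\{p(\alpha):p\in\Omega\cup\{0,1\}\},\qquad A(p(\alpha))=\sum_{j\ge1}\sum_{\nu\in\mathcal N_j}\partial^\nu p(\alpha)\,w_\nu.$$

The sum is finite, and $A(0)=A(1)=0$. The set $X$ is $\alpha_u$-convex for every $u$. If $q$ lies on the line $u$, then only multi-indices not involving $u$ contribute to $q^TA$. For these,

$$\partial^\nu\big(t_up+(1-t_u)p'\big)(\alpha)=\alpha_u\partial^\nu p(\alpha)+(1-\alpha_u)\partial^\nu p'(\alpha).$$

So $q^TA$ is $\alpha_u$-affine.

*Step 4: the lower bound.* We prove by induction that

$$\|A(p(\alpha))\|\ge4+2^{-j},\qquad p\in\Omega_j.\tag{12}$$

For $j=0$ there is nothing to prove. For $j\ge1$ and $p\in\Omega_j$ put

$$c_\nu=\partial^\nu p(a^j),\qquad L(p)=\sum_{\nu\in\mathcal N_{<j}}c_\nu w_\nu,\qquad H(p)=\sum_{\nu\in\mathcal N_j}c_\nu x_\nu.$$

Derivatives of level greater than $j$ annihilate $p$. By (11), (c) and (d),

$$\|A(p(\alpha))-L(p)-H(p)\|\le2\varepsilon_j,\qquad\|L(p)\|\le B_jW_j.\tag{13}$$

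The numbers $D_jc_\nu$ are integers. If $H(p)\ne0$, then $\|H(p)\|\ge B_jW_j+6$, and (12) follows.

Suppose that $H(p)=0$. Let $\bar p\in\Omega_j$ result from replacing each variable of $p$ by its representative in $\mathcal P_j$. For a type $\theta$ in $\mathcal N_{\le j}$, let $\bar\nu$ be its member in the representative variables. Then

$$\sum_{\nu\text{ of type }\theta}c_\nu=\partial^{\bar\nu}\bar p(a^j).\tag{14}$$

This identity holds for each monomial of $p$, since its variables lie in distinct cells and $a^j$ is constant on cells.

By Lemma 4.2(ii), the left side of (14) vanishes for every type of level $j$. By (b), the corresponding polynomials $\partial^{\bar\nu}\bar p$ vanish identically. Every monomial of level $j$ has a divisor indexed by $\mathcal N_j$, so $\bar p\in\Omega_{j-1}$.

Next, (14) and (a) give $\|L(p)-L(\bar p)\|\le\varepsilon_j$, while (11) and (d) give $\|A(\bar p(\alpha))-L(\bar p)\|\le\varepsilon_j$. Together with (13),

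$$\|A(p(\alpha))-A(\bar p(\alpha))\|\le4\varepsilon_j=2^{-j}.$$

The induction hypothesis for $\bar p$ yields (12). □

**Remark 4.1.** The map $A$ is scalarly nearly convex with respect to every closed convex cone in $\mathbb R^3$. It is not nearly convex in the sense of Ref. 1 for any pointed cone $C$. A common constant $\gamma$ would give $A(\gamma),A(1-\gamma)\in-C$. Since $A(1-\gamma)=-A(\gamma)$, this would force $A(\gamma)=0$. Thus Theorem 3.2 properly extends Theorem 3.1 of Ref. 1.

**4.3. Sharpness of the duality theorems.**

**Theorem 4.2.** There are problems with $X\subseteq[0,1]$ and $C=\mathbb R^k_+$, satisfying (1) and (2), with the following properties.

(i) For each $k\ge4$: $f(x)=x$ on $X$, every $q^Tg$ with $q\in\mathbb R^k$ is nearly affine, and

$$v(D_{FL})=v(D_L)=\tfrac12<1=v(D_F)=v(P).$$

(ii) For each $k\ge3$: every linear combination of $f,g_1,\dots,g_k$ is nearly affine on $X$, and

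$$v(D_L)=0<\tfrac32=v(P).$$

**Proof.** Take $X$ and $A$ from Theorem 4.1. It suffices to treat the smallest $k$, since further components can be set equal to $-1$. In both examples put

$$g_i(x)=A_i(x)+\tfrac12-x,\qquad i=1,2,3.$$

(i) Add $g_4(x)=-A_1(x)-A_2(x)-A_3(x)+\frac12-x$. Every scalarization is a scalarization of $A$ plus an affine function, so it is nearly affine. The point $1$ is strictly feasible, which gives (1) and (2).

At a feasible point we have $-\frac32\le A_i(x)\le\frac12$ for each $i$, so $\|A(x)\|<4$. Since $0$ is infeasible, $G=\{1\}$ and $v(P)=1$. As $f^*(1)=0$, also $v(D_F)=1$.

Since $g(0)+g(1)=0$, averaging any Lagrangian over $0$ and $1$ gives $v(D_L)\le\frac12$. For $p=1$ and $q=\frac14(1,1,1,1)^T$ we have $px+q^Tg(x)\equiv\frac12$. Hence $v(D_{FL})\ge\frac12$.

(ii) Put $f=-g_1-g_2-g_3$ on $X$. Again $0$ is infeasible and $1$ is strictly feasible, with $f(1)=\frac32$. At any other feasible point,

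$$f(x)=\|g(x)\|_1\ge\|A(x)\|-\tfrac{\sqrt3}2>3.$$

Thus $v(P)=\frac32$. Averaging over $0$ and $1$ gives $v(D_L)\le0$, and $q=(1,1,1)^T$ attains this value. □

## 5. Conclusions

Under the constraint qualifications of Ref. 1, the common constant in its Theorem 3.1 can be dropped for all problems with constraint space $\mathbb R^k$ exactly when $k\le3$. In these dimensions all four optimal values agree for restrictions of finite convex objectives, without assumptions on the relative interiors of the epigraph or the feasible set. Near convexity of every Lagrangian guarantees strong Lagrange duality exactly when $k\le2$. Beyond these bounds there are positive gaps with finite values, already in one variable.

The ground set of the examples contains no rational number other than $0$ and $1$. In particular $\operatorname{ri}(\operatorname{epi}f)=\emptyset$, so the examples do not meet the additional hypotheses of Theorem 3.3 of Ref. 1. By Remark 2.1, no counterexample to the equality $v(D_F)=v(D_{FL})$ of this kind can have a midpoint convex ground set. It would be interesting to describe all ground sets on which scalar near convexity suffices for every $k$.
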